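# Model Checking Branching Processes against LTL by Counting Runs

Claude

*Autonomous unpublished manuscript*

**Abstract.** A multi-type branching process generates a random infinite tree. Kiefer, Semukhin and Widdershoven showed that it is PSPACE-complete to decide whether, almost surely, all branches of this tree satisfy a given LTL formula. We give a shorter and more elementary proof of this theorem. It works directly with the tableau of the formula and counts, in expectation, the runs of the tableau in the tree. It needs neither determinization nor the extinction theory of multi-type processes. The argument also gives their NC bound for the case where the forbidden branches are described by an unambiguous Büchi automaton, and it corrects the borderline case of their spectral criterion.

## 1 Introduction

The classical way to check a finite transition system against a formula of linear temporal logic (LTL) is to search a graph. One forms the product of the system with the tableau of the negated formula and looks for a reachable strongly connected component (SCC) in which all eventualities are fulfilled [14, 17]. The problem is PSPACE-complete [16], and so is its almost-sure version for Markov chains [9].

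Branching processes (BPs) include both models. A BP grows a tree in which every node draws its list of children at random, according to its type. A transition system is a BP without randomness, and a Markov chain is a BP in which every node has one child. The problem $\mathbb P(\mathrm{LTL})=1$ asks whether, with probability 1, *all* branches of the tree satisfy a given formula. Kiefer, Semukhin and Widdershoven proved that this problem is PSPACE-complete as well [13, Theorem 18].

For BPs a graph search is not enough. Take the rules

$$Y_i \overset{p}{\hookrightarrow} Y_1Y_2,\qquad Y_i \overset{1-p}{\hookrightarrow} D \qquad (i=1,2),\qquad\qquad D\overset{1}{\hookrightarrow} D, \tag{1}$$

with start type $Y_1$. On average, level $n$ has $(2p)^n$ nodes of a type other than $D$. All branches reach $D$ almost surely if and only if $p\le 1/2$. At $p=1/2$ the average is 1 on every level. The same holds for the BP with the single rule $Y\hookrightarrow Y$, which never reaches $D$. So the answer depends on a growth rate and, when the rate is 1, on whether the relevant part of the tree can split.

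We prove the theorem of [13] by testing these two quantities on each SCC $C$ of the classical product. The growth rate of $C$ is the spectral radius $\rho$ of a matrix whose powers count runs in the random tree. If $\rho<1$, the runs in $C$ die out. Three short arguments settle the other cases.

1. If the runs in $C$ can both survive and split, then the expected number of nodes *on infinite runs* grows exponentially. Hence $\rho>1$.
2. If $\rho>1$, then the round trips of a suitable fixed length through all of $C$ form a *single-type* Galton–Watson process with mean above 1.
3. If $\rho=1$ and the runs cannot split, then their number is bounded while its expectation does not tend to 0. So they survive with positive probability. Almost surely a surviving run keeps visiting all of $C$, because proper subsets of $C$ have growth rate below 1.

**Related work.** The theorem, the matrix, the general shape of the criterion and the passage from NC to PSPACE are taken from [13]. What differs is the proof of the criterion. In [13] a subset construction produces a second BP, which can be doubly exponential in the formula. Acceptance is reduced to survival of that BP using a maximal word, a further deterministic automaton, and a result of Chen, Dräger and Kiefer on parity conditions [8, Lemma 11]. Survival is then analysed by lifting a Perron eigenvector to subsets and applying the multi-type extinction criterion. The three arguments above replace all of these steps. Our notion of splitting also differs from the "proper branching" of [13]. Appendix B shows that a change is necessary.

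Argument 3 is adapted from the treatment of Markov chains by Baier, Kiefer, Klein, Müller and Worrell [2, Propositions 14 and 15]. The backward determinism of LTL automata was exploited for Markov chains in [10, 7]. Embedded single-type processes and individuals with an infinite line of descent are classical tools; see [1]. For ordinary Galton–Watson processes, Garet [11] also deduces supercriticality from survival, by a different argument.

## 2 Preliminaries

**Branching processes.** A BP $\mathcal B$ consists of a finite set $\Gamma$ of types, a start type $X_0$, and finitely many rules $X\overset{p}{\hookrightarrow}w$ with $X\in\Gamma$ and $w\in\Gamma^+$. The probabilities $p$ are positive rationals, and those of the rules for each $X$ sum to 1. Put
$$m(X,Y):=\sum_{X\overset{p}{\hookrightarrow}w}p\,|w|_Y,$$
where $|w|_Y$ counts the occurrences of $Y$ in $w$. If $m(X,Y)>0$, then $Y$ is a *successor* of $X$.

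**Trees.** Start with a root of type $X$, on level 0. Let every node independently draw a rule for its type, and give it one child for each letter of the right-hand side. We write $\mathbb P_X$ for the completed law of the resulting tree. Events that assert the existence of a branch or a run, as used below, are analytic and hence measurable. A *$\mathcal B$-tree* is a tree with law $\mathbb P_{X_0}$.

A *prefix* is a finite tree obtained from a root by finitely many rule applications. Every prefix has positive probability. We often use the *branching property*: conditioned on a prefix, the subtrees at its leaves are independent, and the subtree at a leaf of type $Y$ has law $\mathbb P_Y$.

**Linear-time properties.** LTL formulas are built from the types, as atoms, using $\neg$, $\wedge$, $\bigcirc$ (next) and $\mathsf U$ (until). A branch is an infinite downward path from the root. It satisfies a formula if its sequence of types does. The input to $\mathbb P(\mathrm{LTL})=1$ is a BP $\mathcal B$ and a formula $\varphi$, and the question is whether almost surely all branches of a $\mathcal B$-tree satisfy $\varphi$.

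**Complexity classes.** We use logspace-uniform NC. It contains NL, and its problems can be solved in polylogarithmic space [5]. The characteristic polynomial of an integer matrix is computable in NC [3, 6].

**Matrices.** For a nonnegative square matrix $M$, let $\rho(M)$ be its spectral radius and $\|M\|$ its largest row sum. Its graph has an edge for each positive entry. We need three textbook facts; see [12, Section 5.6] for the first and [4, Section 2.1] for the others.

- **(M1)** $\rho(M)^n\le\|M^n\|$ for all $n$, and $\|M^n\|^{1/n}\to\rho(M)$.
- **(M2)** $\rho(M)$ is an eigenvalue of $M$.
- **(M3)** If the graph of $M$ is strongly connected, then every nonempty proper principal submatrix has spectral radius less than $\rho(M)$.

The next statement also appears as [13, Lemma 3]. We derive it from the familiar sign condition on the coefficients of a stable polynomial.

**Lemma 1.** *The spectral radius $\rho$ of a nonnegative rational matrix $M$ can be compared with 1 in NC.*

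*Proof.* Let $d>0$ be the product of the denominators in $M$, and compute the monic integer polynomial $h(z)=\det(zI-d(M-I))$. Its roots are the numbers $d(\lambda-1)$, where $\lambda$ is an eigenvalue of $M$.

If $\rho\le1$, no root has positive real part. Then $h$ is a product of factors $z+a$ and $z^2+bz+c$ with $a,b,c\ge0$, so it has no negative coefficient. If $\rho>1$, then $h$ has a positive root by (M2), so it has a negative coefficient. Finally, when $\rho\le1$, (M2) shows that $\rho=1$ if and only if $h(0)=0$. ∎

## 3 Basic Results

This section introduces runs and records two elementary facts about survival. Fix a BP $\mathcal B$.

### 3.1 Runs

A *typed graph* is a finite directed graph $G=(V,\to)$ with a map $\tau\colon V\to\Gamma$ such that $\tau(t)$ is a successor of $\tau(s)$ whenever $s\to t$. We speak of *vertices* of $G$ and *nodes* of trees. The *label* of a walk $s_0s_1\cdots$ is $\tau(s_0)\tau(s_1)\cdots$. We abbreviate $\mathbb P_{\tau(s)}$ to $\mathbb P_s$ and write $\mathbb E_s$ for the corresponding expectation.

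For $S\subseteq V$, an *$S$-run* in a tree is a finite or infinite sequence $(x_0,s_0)(x_1,s_1)\cdots$ such that

- $s_0s_1\cdots$ is a walk within $S$,
- each $x_i$ is a node of type $\tau(s_i)$, and
- each $x_{i+1}$ is a child of $x_i$.

A *run* is a $V$-run, and its length is its number of steps. A run *from $s$* is one that starts at $(\text{root},s)$. By the condition on edges, every finite walk from $s$ is followed, in some prefix, by a run from $s$ that ends at a leaf.

Define $M_{s,t}:=m(\tau(s),\tau(t))$ if $s\to t$, and $M_{s,t}:=0$ otherwise. The graph of $M$ is $G$. Let $M_S$ be the restriction of $M$ to $S\times S$, and let $\rho_S$ be its spectral radius, with $\rho_\emptyset:=0$. By the branching property, the expected number of runs from $s_0$ that follow a given walk $s_0\cdots s_n$ is $M_{s_0,s_1}\cdots M_{s_{n-1},s_n}$. Summing over walks gives, for $s,t\in S$,

$$(M_S^n)_{s,t}=\mathbb E_s\big[\text{number of $S$-runs of length $n$ from $s$ whose last vertex is $t$}\big]. \tag{2}$$

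We say that $S$ *survives* if, for some $s\in S$, there is an infinite $S$-run from $s$ with positive $\mathbb P_s$-probability.

**Lemma 2.** *Let $S\subseteq V$.*

*(a) If $\rho_S<1$, then $S$ does not survive.*

*(b) If $S$ does not survive, then for every root type, almost surely no infinite $S$-run starts at any node of the tree.*

*Proof.* (a) By (2), an $S$-run of length $n$ from $s$ exists with probability at most $\|M_S^n\|$. This tends to 0 by (M1).

(b) Fix $s\in S$ and one of the countably many possible positions of a node. Given that this position holds a node $x$ of type $\tau(s)$, the subtree at $x$ has law $\mathbb P_s$. So almost surely no infinite $S$-run starts at $(x,s)$. Take the union over all positions and all $s$. ∎

### 3.2 Single-Type Processes

In a *Galton–Watson process* there is one initial individual, and all individuals have independent, identically distributed numbers of offspring. We need only the easy half of the classical extinction theorem.

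**Lemma 3.** *If the number of offspring is bounded and has mean above 1, then with positive probability there is an infinite line of descent.*

*Proof.* The generating polynomial $g$ of the offspring distribution satisfies $g(1)=1$ and $g'(1)>1$. So $g(z)\le z$ for some $z\in[0,1)$. The probability $e_k$ that generation $k$ is empty satisfies $e_0=0$ and $e_{k+1}=g(e_k)$. As $g$ is monotone on $[0,1]$, we have $e_k\le z$ for all $k$. Hence all generations are nonempty with probability at least $1-z$, and König's lemma applies. ∎

## 4 Strongly Connected Components

Let $C$ be an SCC of a typed graph.

- $C$ is *diamond-free* if a finite walk within $C$ is determined by its first vertex, its last vertex and its label. In that case a tree contains at most one $C$-run between any given pairs $(x,s)$ and $(y,t)$.
- $C$ *forks* if, for some $s\in C$, some prefix contains two $C$-runs from $s$ that have the same length and end at different nodes.

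All upper bounds in this paper rest on the following equivalence.

**Lemma 4.** *For a diamond-free SCC $C$, the following are equivalent.*

*(i) $C$ survives.*

*(ii) Either $\rho_C>1$, or $\rho_C=1$ and $C$ does not fork.*

*(iii) For some $s\in C$, with positive $\mathbb P_s$-probability there is a $C$-run from $s$ that visits every vertex of $C$ infinitely often.*

Condition (ii) is what the algorithm tests. An accepting run that stays in $C$ is a stronger requirement than (i) and, if $C$ meets all acceptance sets, a weaker one than (iii). So acceptance will need no separate analysis.

The implication (iii) ⇒ (i) is trivial. We prove the other two in turn.

### 4.1 Proof of (i) ⇒ (ii)

Choose $s\in C$ such that an infinite $C$-run from $s$ exists with probability $p>0$. By Lemma 2(a), $\rho_C\ge1$. It therefore suffices to assume that $C$ forks and to show that $\rho_C>1$.

We first find $\ell\ge1$ and $\delta>0$ with the following property.

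> (∗) For every $t\in C$, with $\mathbb P_t$-probability at least $\delta$ there are two infinite $C$-runs from $t$ that pass through different nodes on level $\ell$.

Given $t$, walk within $C$ to the vertex at which the two runs of a fork start. Follow these two runs, and continue each of them by a walk within $C$ to $s$. The two continuations begin at different nodes of the same level, so they use disjoint subtrees. We obtain a prefix with distinct leaves $y,y'$ and $C$-runs from $t$ to $(y,s)$ and to $(y',s)$. This prefix has positive probability. Conditioned on it, both runs extend to infinite $C$-runs with probability $p^2$. Now (∗) holds if $\ell$ is the largest height of these $|C|$ prefixes and $\delta$ is $p^2$ times the smallest of their probabilities.

We now work under $\mathbb P_s$. Let $R_n$ be the set of nodes on level $n$ that lie on a $C$-run from $s$. Let $I_n\subseteq R_n$ consist of those that lie on an *infinite* $C$-run from $s$. For $x\in R_n$, let $N_x$ be the number of descendants of $x$ in $I_{n+\ell}$. Since $x\in I_n$ implies $N_x\ge1$,
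$$N_x\ \ge\ \mathbf 1[x\in I_n]+\mathbf 1[N_x\ge2].$$

Condition on levels $0,\dots,n$, which determine $R_n$. For each $x\in R_n$, some $C$-run from $s$ ends at a pair $(x,t)$. By (∗), applied to the subtree at $x$, we have $N_x\ge2$ with conditional probability at least $\delta$. Summing over $x\in R_n$ and taking expectations gives
$$\mathbb E_s|I_{n+\ell}|\ \ge\ \mathbb E_s|I_n|+\delta\,\mathbb E_s|R_n|\ \ge\ (1+\delta)\,\mathbb E_s|I_n|.$$

As $\mathbb E_s|I_0|=p$, it follows with (2) that for all $k$,
$$p\,(1+\delta)^k\ \le\ \mathbb E_s|I_{k\ell}|\ \le\ \mathbb E_s|R_{k\ell}|\ \le\ \|M_C^{k\ell}\|.$$
By (M1), $\rho_C\ge(1+\delta)^{1/\ell}>1$. ∎

### 4.2 Proof of (ii) ⇒ (iii)

**Suppose that $\rho_C>1$.** By (M1) there are $s,t\in C$ such that $(M_C^n)_{s,t}$ is unbounded in $n$. Fix a walk within $C$ from $t$ to $s$ that visits every vertex of $C$. Let $d$ be its length, and let $\varepsilon>0$ be the $\mathbb P_t$-probability that some run from $t$ follows it. Choose $n\ge1$ with $\varepsilon\,(M_C^n)_{s,t}>1$.

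Call a node $y$ an *heir* of a node $x$ if some $C$-run of length $n+d$ leads from $(x,s)$ to $(y,s)$ and visits every vertex of $C$. By (2) and diamond-freeness, $(M_C^n)_{s,t}$ is the expected number of *nodes* $z$ on level $n$ such that a $C$-run from $s$ ends at $(z,t)$. These nodes have disjoint subtrees, and each of the subtrees contains an heir of the root with conditional probability at least $\varepsilon$. So the expected number of heirs of the root exceeds 1.

Consider the root, its heirs, their heirs, and so on. Generation $k$ consists of nodes of type $\tau(s)$ on level $k(n+d)$, and it is determined by the tree down to that level. By the branching property, the generations form a Galton–Watson process, whose number of offspring is bounded. By Lemma 3, with positive probability there is an infinite line of heirs. Concatenating the runs along this line gives (iii).

**Suppose that $\rho_C=1$ and $C$ does not fork.** By (M1), $\|M_C^n\|\ge1$ for all $n$. So there is $s\in C$ whose row sum in $M_C^n$ is at least 1 for infinitely many $n$.

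In any tree, all $C$-runs of length $n$ from $s$ end at the same node, because $C$ does not fork. By diamond-freeness there are at most $|C|$ of them. Hence, by (2), for infinitely many $n$ such a run exists with probability at least $1/|C|$. These events decrease with $n$. By König's lemma, an infinite $C$-run from $s$ exists with probability at least $1/|C|$.

For each $t\in C$ we have $\rho_{C\setminus\{t\}}<1$ by (M3). So by Lemma 2, almost surely no infinite $(C\setminus\{t\})$-run starts anywhere in the tree. Thus, almost surely, every infinite $C$-run visits every $t\in C$ infinitely often. This gives (iii) and completes the proof of Lemma 4. ∎

## 5 Büchi Acceptance

Equip a typed graph with a set $V_0$ of initial vertices, all of type $X_0$, and with acceptance sets $F_1,\dots,F_k\subseteq V$, where $k\ge0$. A run is *accepting* if it is an infinite run from a vertex of $V_0$ that visits every $F_j$ infinitely often. An SCC is *relevant* if it is reachable from $V_0$ and meets every $F_j$.

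**Proposition 5.** *Suppose that all relevant SCCs are diamond-free. Then a $\mathcal B$-tree contains an accepting run with positive probability if and only if some relevant SCC satisfies condition (ii) of Lemma 4. Given $\mathcal B$ and the graph, this can be decided in NC.*

*Proof.* An accepting run eventually stays in one SCC, and that SCC is relevant. If no relevant SCC satisfies (ii), then none survives, by Lemma 4. By Lemma 2(b) there is then almost surely no accepting run.

Conversely, let a relevant SCC $C$ satisfy (ii), and take $s\in C$ as in (iii). Some prefix contains a run from a vertex of $V_0$ to a pair $(x,s)$, where $x$ is a leaf. With positive probability this prefix occurs and the subtree at $x$ contains a run as in (iii). The concatenation of the two runs is accepting.

It remains to bound the complexity. The SCCs and their relevance are determined by reachability questions, which are in NL. Lemma 1 compares each $\rho_C$ with 1. Finally, $C$ forks if and only if there are

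- two walks within $C$ with the same first vertex and the same label, ending in vertices $t$ and $t'$,
- edges $t\to u$ and $t'\to u'$ within $C$, and
- a rule for $\tau(t)$ whose right-hand side has $\tau(u)$ and $\tau(u')$ at two different positions.

For "only if", cut the two runs of a fork one step after their last common node. For "if", lay both walks along one path of a prefix and apply the rule at its end. The condition is in NL, since the two walks can be guessed in lockstep. All SCCs can be treated in parallel. ∎

Before turning to LTL, we note that this yields [13, Proposition 16]. A Büchi automaton is *unambiguous* if no word has two accepting runs.

**Corollary 6.** *Given a BP $\mathcal B$ and an unambiguous Büchi automaton $\mathcal A$ over $\Gamma$, one can decide in NC whether almost surely $\mathcal A$ rejects all branches of a $\mathcal B$-tree.*

*Proof.* Let $\mathcal A$ have states $Q$, initial states $Q_0$ and accepting states $F$. Take $V=Q\times\Gamma$, $\tau(q,X)=X$, $V_0=Q_0\times\{X_0\}$ and the single acceptance set $F\times\Gamma$. Let $(q,X)\to(r,Y)$ if $q\xrightarrow{X}r$ in $\mathcal A$ and $Y$ is a successor of $X$. A tree contains an accepting run if and only if $\mathcal A$ accepts one of its branches.

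Suppose a relevant SCC contained two different walks with the same endpoints and label. Precede both by the same walk from $V_0$, and continue both by the same walk that visits $F\times\Gamma$ infinitely often. This gives two accepting runs of $\mathcal A$ on one word, which is impossible. So Proposition 5 applies. ∎

## 6 LTL

We apply Proposition 5 to the usual tableau product [14, 17]. Let $\Phi$ be the set of subformulas of $\varphi$. The vertices of $G_\varphi$ are the pairs $(X,a)$ with $X\in\Gamma$ and $a\colon\Phi\to\{0,1\}$, and $\tau(X,a)=X$. There is an edge $(X,a)\to(Y,b)$ if $Y$ is a successor of $X$ and the following equations hold for all subformulas of the respective forms:

$$\begin{aligned}
a(Z)&=\mathbf 1[Z=X]\quad(Z\in\Gamma), & a(\bigcirc\psi)&=b(\psi),\\
a(\neg\psi)&=\neg a(\psi), & a(\psi\,\mathsf U\,\chi)&=a(\chi)\vee\big(a(\psi)\wedge b(\psi\,\mathsf U\,\chi)\big),\\
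a(\psi\wedge\chi)&=a(\psi)\wedge a(\chi).
\end{aligned}\tag{3}$$

The initial vertices are the pairs $(X_0,a)$ with $a(\varphi)=0$. For each subformula $\theta=\psi\,\mathsf U\,\chi$ there is an acceptance set
$$F_\theta:=\{(X,a)\mid a(\theta)=0\text{ or }a(\chi)=1\}.$$
The following property of the tableau is standard. Appendix A recalls its proof.

**Lemma 7.** *A $\mathcal B$-tree contains an accepting run of $G_\varphi$ if and only if one of its branches violates $\varphi$.*

**Theorem 8.** *The problem $\mathbb P(\mathrm{LTL})=1$ is PSPACE-complete.*

*Proof.* It is PSPACE-hard to decide whether all infinite paths from a given state of a finite transition system without dead ends satisfy an LTL formula [16]. View the states as types, give each state one rule that lists all its successors, and replace each atomic proposition by the disjunction of the states in which it holds. The branches of the unique resulting tree are the paths of the system. This proves hardness.

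For membership, note that the equations (3) determine $a$ from $X$ and $b$, by recursion on subformulas. So a finite walk in $G_\varphi$ is determined by its label and its last vertex, and every SCC is diamond-free. By Lemma 7 and Proposition 5, the problem is decided by an NC algorithm, and hence in polylogarithmic space, on the input $(\mathcal B,G_\varphi)$.

The graph $G_\varphi$ has $|\Gamma|\,2^{|\Phi|}$ vertices. It can be written out in polynomial work space, by enumerating pairs of vertices and checking (3). We run the polylogarithmic-space algorithm without storing its exponentially long input, recomputing each input bit when it is needed (cf. [15, Proposition 8.2]). This takes polynomial space. ∎

## 7 Conclusions

Almost-sure LTL model checking of BPs is the classical search for an SCC of the tableau product, with one additional test: the SCC must have spectral radius above 1, or have spectral radius 1 and not fork. The correctness of this test follows from expected numbers of runs and the survival of supercritical single-type processes. The only structural property of the tableau that enters is diamond-freeness, which lets us pass from counting runs to counting nodes. We have not revisited the other results of [13], such as those on probability 0.

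## A Proof of Lemma 7

Suppose that a branch with types $X_0X_1\cdots$ violates $\varphi$. Let $a_i$ assign to each subformula its truth value on $X_iX_{i+1}\cdots$. By the semantics of LTL, the vertices $(X_i,a_i)$ form a walk from an initial vertex. A subformula $\theta=\psi\,\mathsf U\,\chi$ is either false infinitely often or true from some point on, and in the second case $\chi$ is true infinitely often. So the walk visits $F_\theta$ infinitely often. Together with the branch it forms an accepting run.

Conversely, let $(X_i,a_i)_{i\ge0}$ be the walk of an accepting run. We show by induction on $\theta\in\Phi$ that, for all $i$, we have $a_i(\theta)=1$ if and only if $\theta$ holds at position $i$. Since $a_0(\varphi)=0$, the branch of the run then violates $\varphi$. All cases except $\theta=\psi\,\mathsf U\,\chi$ are immediate from (3).

Suppose that $\theta$ holds at $i$. Then $\chi$ holds at some $j\ge i$, and $\psi$ holds at $i,\dots,j-1$. The induction hypothesis and (3) give $a_j(\theta)=1$, and then successively $a_{j-1}(\theta)=\dots=a_i(\theta)=1$.

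Suppose that $a_i(\theta)=1$. Let $j\ge i$ be least with $(X_j,a_j)\in F_\theta$. For $i\le k<j$ we have $a_k(\theta)=1$ and $a_k(\chi)=0$, so (3) gives $a_k(\psi)=1$ and $a_{k+1}(\theta)=1$. Thus $a_j(\theta)=1$, and membership in $F_\theta$ forces $a_j(\chi)=1$. By the induction hypothesis, $\theta$ holds at $i$. ∎

## B Forking and Proper Branching

This appendix is not needed for Theorem 8. In [13, Lemma 17], the case $\rho_C=1$ is decided by *proper branching*. In our terms, this is the three-part condition in the proof of Proposition 5 with the additional requirement $t=t'$. That requirement is too strong, because an automaton can guess in advance which child comes next.

Take the BP (1) with $p=1/2$. Let $\mathcal A$ have four states $q_{ij}$, all initial and accepting, and the transitions
$$q_{ij}\xrightarrow{Y_i}q_{jk}\qquad(i,j,k\in\{1,2\}).$$
It accepts exactly the words without $D$. It is unambiguous, since each state of an infinite run must name the current and the next letter.

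In the product from Corollary 6, the four vertices $(q_{ij},Y_i)$ form a relevant SCC $C$. Each of them has exactly two outgoing edges within $C$. Both have weight $1/2$, so $\rho_C=1$. Both lead to vertices of the same type $Y_j$, and no right-hand side contains a type twice. So there is no proper branching, and [13, Lemma 17], as stated, implies that $C$ survives.

However, the nodes of types $Y_1$ and $Y_2$ form a Galton–Watson process whose extinction probability $e$ satisfies $e=\frac12+\frac12e^2$. Hence $e=1$, and $C$ does not survive.

Lemma 4 gives the right answer, because $C$ forks. From $(q_{11},Y_1)$, walks with label $Y_1Y_1$ lead to both $(q_{11},Y_1)$ and $(q_{12},Y_1)$. Under the rule $Y_1\hookrightarrow Y_1Y_2$, the first continues to the left child and the second to the right child. By Corollary 6 and Theorem 8, the complexity bounds that [13] derives from its Lemma 17 remain valid.
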